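# Optimal Rates of Project-and-Combine Subgradient Algorithms over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanli, Sayin and Kozat showed that projected diffusion with time-varying averaging minimizes a sum of $N$ strongly convex costs at the rate $O\big(N\sqrt N/((1-\sigma)T)\big)$, where $\sigma$ is the second singular value of the combination matrix. We determine how far this rate can be improved by any algorithm built from local projected gradient steps and convex combinations. On every fixed connected undirected graph, the answer is governed by one number $S$: the largest squared mean distance among $N$ Euclidean points whose squared distances do not exceed the hop distances. If $T$ is at least twice the diameter, the best worst-case mean square deviation (MSD) after $T$ rounds is $\Theta(S/T)$. If $T$ also exceeds a constant multiple of $S\log^3N$, the best excess cost is $\Theta(NS/T)$. The lower bound uses one constrained least-squares problem in dimension $N+1$, chosen for the graph and for $T$. It permits arbitrary adaptive nonnegative step sizes and combination weights, and unlimited memory, bandwidth and local steps. It does not apply to methods that exchange dual variables or extrapolate. The upper bound is attained by a single token whose random route is planned from the graph and $T$.

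**Index Terms.** Distributed optimization, lower bounds, diffusion strategies, incremental strategies, metric embeddings.

## I. Introduction

Many algorithms for optimization over networks use only two operations. A node takes a projected subgradient step on its own cost, and it forms convex combinations of its estimates with those of its neighbors [1]–[3]. Diffusion, consensus and incremental strategies are all of this kind. They differ in the order of the operations, the step sizes and the weights.

In [1], Vanli, Sayin and Kozat analyze one such algorithm. For $\lambda$-strongly convex costs and oracles with second moment at most $G^2$, they bound the expected excess cost at each node by

$$\frac{4NG^2}{\lambda(T+1)}\left(3+\frac{8\sigma\sqrt N}{1-\sigma}\right),$$

and they give a corresponding MSD bound for the network average. They call this rate optimal by comparison with [4]. That lower bound contains no network, however, so it certifies only the exponent of $T$. Here we find the best possible network factor, for each graph, when all the design choices are free.

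Related upper bounds appear in [5]–[7]. They concern particular algorithms and depend on the mixing rate of the chosen weights. The lower bounds in [5], [8] also concern particular algorithms. For example, [8] shows that the spectral gap can affect the leading error term when the step size is $1/\sqrt t$. For smooth constrained problems, [9] proves an $O(1/T)$ bound on the squared distance to the optimum. In [10], it is observed that averaging locally projected iterates can impede progress.

A second line of work allows arbitrary linear combinations of iterates and gradients [11]–[14]. In that model, strongly convex problems need only $O(\epsilon^{-1/2})$ communication rounds for accuracy $\epsilon$. The corresponding communication lower bounds therefore have order $T^{-2}$, and do not explain a network factor at order $1/T$.

Token algorithms are studied in [15]–[18], with guarantees in terms of the mixing time, hitting time or spectral gap of a given walk. A lower bound for a specific chain is given in [17], and importance sampling is combined with long jumps in [18]. To our knowledge, no earlier result matches upper and lower bounds on every graph over all step sizes and combination rules.

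Our contributions are the following.

1. We prove that every project-and-combine strategy has worst-case MSD $\Omega(S/T)$ and excess cost $\Omega(NS/T)$, for $T$ at least the diameter $D$. The bound holds even if the step sizes and weights are chosen with full knowledge of the problem.
2. We give a token strategy in the same family that matches the MSD bound for $T\ge2D$. It matches the cost bound when also $T\ge64S\lceil2\ln N\rceil^3$. It allows nonsmooth costs and noisy oracles.
3. We extend the lower bound to strategies that share gradients over distances up to a small constant multiple of $S$.
4. We show that $S\le1/(1-\sigma)$ and evaluate $S$ on standard networks. In general it is not comparable to the inverse spectral gap, the diameter or the mean distance.

Three ingredients come from earlier work. The weighted average is that of [19], which is also used in [1]. Duality between Euclidean embeddings and spectral gaps is known from [20] and, for square roots of metrics, from the theory of average distortion [21]. The hard instance builds on the classical slowness of alternating projections at small angles [22].

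Section II defines the model and the quantity $S$. Section III proves the two bounds. Section IV treats gradient sharing, Section V gives examples, and Section VI concludes.

## II. Problem Description

### A. Notation

The network is a fixed connected undirected graph on $N\ge2$ nodes, with hop distance $d(i,j)$ and diameter $D$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal W}$ for the projection onto $\mathcal W$. Throughout, $n=\lceil2\ln N\rceil\ge2$. Numerical constants have not been optimized.

### B. System Overview

An *instance* consists of a closed convex set $\mathcal W\subset\mathbb R^p$, a common initial point $w_0\in\mathcal W$, and a $\lambda$-strongly convex cost $f_i$ at each node. When queried at $w\in\mathcal W$, the oracle of node $i$ uses fresh randomness to return a vector $\hat g$ with $\mathbb E\|\hat g\|^2\le G^2$. Its mean $g_i(w)$ is a subgradient, so

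$$f_i(y)\ge f_i(w)+g_i(w)^T(y-w)+\tfrac\lambda2\|y-w\|^2,\qquad y\in\mathcal W. \tag{1}$$

Let $f=\sum_if_i$ and $F=f/N$, and let $w^*$ minimize $f$ over $\mathcal W$. By (1), $F$ is $G$-Lipschitz on $\mathcal W$. Averaging (1) over $i$ at $y=w^*$, and using $F(w)\ge F(w^*)+\frac\lambda2\|w-w^*\|^2$, gives

$$\|w-w^*\|\le G/\lambda,\qquad w\in\mathcal W. \tag{2}$$

**Definition 1.** In a *project-and-combine strategy*, every node initially stores $w_0$. In each of $T$ rounds, a node may send any of its stored vectors to its neighbors, which store them. Before and after each round, a node may perform any finite number of the following operations.

- **Combine:** store a convex combination of its stored vectors.
- **Adapt:** store $\Pi_{\mathcal W}\big(w-\sum_m\mu_m\hat g_m\big)$. Here $w$ is one of its stored vectors, $\mu_m\ge0$, and the $\hat g_m$ are answers of its own oracle at arbitrary points of $\mathcal W$.

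Finally, each node outputs a stored vector. All choices may be random and may depend on the entire history and on the instance.

The definition includes the algorithm of [1] and its consensus variant. It also includes multiple local steps, repeated gossip, line searches, and time-varying or data-dependent weights that need not be doubly stochastic. It excludes dual averaging, gradient tracking, primal-dual methods and extrapolation.

### C. The Square-Root Spread

**Definition 2.** The *square-root spread* of the graph is

$$S=\max\Big\{\Big(\frac1{N^2}\sum_{i,j}\|\theta_i-\theta_j\|\Big)^2:\ \theta_i\in\mathbb R^N,\ \|\theta_i-\theta_j\|^2\le d(i,j)\ \text{for all } i,j\Big\}.$$

Computing $\sqrt S$ is a concave maximization over Gram matrices. A regular simplex with unit edges is feasible, so $1/4\le S\le D$.

Fix a maximizer $\theta_1,\dots,\theta_N$ for the rest of the paper. The function $c\mapsto\sum_i\|\theta_i-c\|$ has a minimizer in the convex hull of these points. Translate this minimizer to the origin, and put $r_i=\|\theta_i\|$ and $\bar r=\frac1N\sum_ir_i$. Then

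$$r_i\le\sqrt D,\qquad \tfrac12\sqrt S\le\bar r\le\sqrt S. \tag{3}$$

The first bound holds because the origin lies in the hull. The second is the triangle inequality. The third follows by comparing the origin with each $c=\theta_j$ and averaging over $j$.

## III. Main Results

### A. The Lower Bound

The hard constraint set will be a thin cone with the optimum at its apex. Each node pushes its estimates toward its own side of the cone, and progress toward the apex requires many trips between different sides. We first obtain the sides and the pushing directions from the embedding.

**Lemma 1.** *There are $v_i,c_i\in\mathbb R^N$ with $\|v_i\|=r_i$, $\|c_i\|\le7/4$ and $\sum_ic_i=0$, such that for all $i,j$,*

$$|v_i^Tv_j|\le2r_i^2, \tag{4}$$

$$v_i^Tc_j\ge\tfrac14r_j-\tfrac32\|\theta_i-\theta_j\|. \tag{5}$$

Inequality (4) makes vectors of very different lengths almost orthogonal. This allows us to treat all distance scales of the graph at once, without losing a logarithmic factor.

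**Proof.** Let $I=\{i:r_i>0\}$ and define

$$B_{ij}=2\int_0^\infty\big(e^{-sr_i^2}\theta_i\big)^T\big(e^{-sr_j^2}\theta_j\big)\,ds.$$

This matrix is positive semidefinite, so $B_{ij}=b_i^Tb_j$ for some $b_i\in\mathbb R^N$. For $i\notin I$ we have $b_i=0$. For $i\in I$ and any $j$,

$$B_{ij}=\frac{2\theta_i^T\theta_j}{r_i^2+r_j^2}=1-\frac{\|\theta_i-\theta_j\|^2}{r_i^2+r_j^2}, \tag{6}$$

and in particular $\|b_i\|=1$. Put $\bar b=\frac1N\sum_ib_i$, $v_i=r_ib_i$ and $c_i=b_i-\bar b$. For $i\in I$, (6) gives $|v_i^Tv_j|\le2r_i^2r_j^2/(r_i^2+r_j^2)\le2r_i^2$. For $i\notin I$, (4) is trivial.

We next bound $\bar b$. Let $\hat\theta_i=\theta_i/r_i$ for $i\in I$. The optimality condition for the origin is $\|\sum_{i\in I}\hat\theta_i\|\le N-|I|$. For $i,j\in I$, the entry $B_{ij}$ is $\hat\theta_i^T\hat\theta_j$ times a number in $[0,1]$, so $B_{ij}\le(1+\hat\theta_i^T\hat\theta_j)/2$. Summing over $i,j\in I$,

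$$N^2\|\bar b\|^2\le\tfrac12\big(|I|^2+(N-|I|)^2\big)\le\tfrac12N^2.$$

Hence $\|\bar b\|\le3/4$ and $\|c_i\|\le7/4$.

If $r_i=0$, the left side of (5) is zero and the right side is nonpositive. Otherwise, put $\Delta=\|\theta_i-\theta_j\|$. Then $r_i\Delta\le r_i^2+r_ir_j\le\frac54(r_i^2+r_j^2)$, and (6) yields

$$v_i^Tc_j\ge\frac{r_i}4-\frac{r_i\Delta^2}{r_i^2+r_j^2}\ge\frac{r_i}4-\frac54\Delta\ge\frac{r_j}4-\frac32\Delta.\qquad\square$$

We now define the instance for $\lambda=1$, $G=2$ and $T\ge D$. Put

$$\varepsilon=\frac1{50\sqrt T},\qquad R=\frac{\varepsilon\bar r}{10},\qquad u_i=(1,\ \varepsilon v_i),\qquad a_i=\Big(\frac{\varepsilon(\bar r-r_i)}8,\ c_i\Big),$$

where $u_i,a_i\in\mathbb R^{N+1}$, and let

$$\mathcal W=\Big\{w=\sum_k\beta_ku_k:\ \beta_k\ge0,\ \|w\|\le R\Big\},\qquad f_i(w)=\tfrac12\|w-a_i\|^2. \tag{7}$$

The oracles return exact gradients, and $w_0$ is any point of $\mathcal W$ of norm $R$. On $\mathcal W$, the gradients have norm at most $R+\varepsilon\sqrt D/8+7/4\le2$. Since $\sum_ia_i=0$, we have $w^*=0$ and $f(w)-f(w^*)=\frac N2\|w\|^2$.

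Let $x(w)=\sum_k\beta_k$ denote the first coordinate of $w\in\mathcal W$. Because $|u_i^Tu_k-1|\le\varepsilon^2D\le1/2500$, we have $\|w\|\le1.001\,x(w)$ and $|u_i^Tw-x(w)|\le0.001\,x(w)$. Therefore

$$0.99\|w\|\le u_i^Tw\le1.01\,x(w)\le1.01R,\qquad w\in\mathcal W. \tag{8}$$

**Lemma 2.** *Run any project-and-combine strategy on (7). Every vector $w$ stored at a node $l$ when $t$ rounds have been completed satisfies*

$$u_i^Tw\ge R\Big(0.99-\frac{t+d(i,l)}{3T}\Big)\qquad\text{for all } i. \tag{9}$$

The bound contains no step sizes or weights. It weakens only as communication rounds pass.

**Proof.** We use induction over the operations. All stored vectors lie in $\mathcal W$. By (8), every point of $\mathcal W$ of norm $R$ satisfies (9), and this covers $w_0$. Convex combinations preserve (9). So does keeping a vector or sending it to a neighbor, since $t$ increases by one while $d(i,l)$ decreases by at most one.

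Consider an adaptation at node $l$. Its result is $w^+=\Pi_{\mathcal W}(\psi)$, where

$$\psi=w+\sum_m\mu_m(a_l-y_m),\qquad y_m\in\mathcal W,\quad \mu_m\ge0,$$

and $w$ satisfies (9). If $\|w^+\|=R$, we are done. Otherwise $w^++su_i\in\mathcal W$ for every $i$ and all small $s>0$. The optimality condition for the projection then gives

$$u_i^Tw^+\ge u_i^T\psi\qquad\text{for all } i. \tag{10}$$

*Case 1: $\|\theta_i-\theta_l\|\le r_l/12$.* By (5), $v_i^Tc_l\ge r_l/8$. Together with (8), this gives

$$u_i^Ta_l\ge\varepsilon\bar r/8\ge1.01R\ge u_i^Ty_m. \tag{11}$$

Thus $u_i^Tw^+\ge u_i^T\psi\ge u_i^Tw$, and $w^+$ satisfies (9) for this $i$. This case includes $i=l$.

*Case 2: $\Delta=\|\theta_i-\theta_l\|>r_l/12$.* Here $r_l<12\Delta$ and $r_i<13\Delta$. By (4), for every $k$,

$$|(v_i-v_l)^Tv_k|\le2r_i^2+2r_l^2\le626\Delta^2\le626\,d(i,l).$$

Write $w^+=\sum_k\beta_ku_k$ with $\beta_k\ge0$, so that $\sum_k\beta_k\le R$. Then

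$$u_i^Tw^+\ge u_l^Tw^+-626\,\varepsilon^2R\,d(i,l)\ge u_l^Tw^+-\frac{R\,d(i,l)}{3T}.$$

Case 1 gave $u_l^Tw^+\ge R(0.99-t/(3T))$, and (9) follows. $\square$

**Theorem 1.** *Let $\lambda,G>0$ and $T\ge D$. There is an instance in dimension $N+1$, with costs of the form $\frac\lambda2\|w-a_i\|^2$ and exact gradients, that has the following property. For every project-and-combine strategy, every convex combination $w$ of vectors stored anywhere in the network within $T$ rounds satisfies*

$$\|w-w^*\|^2\ge10^{-7}\,\frac{G^2S}{\lambda^2T},\qquad f(w)-f(w^*)\ge10^{-7}\,\frac{NG^2S}{2\lambda T}.$$

The bounds hold for every realization of the strategy, and they cover averages over both time and nodes. The costs have condition number one, so smoothness does not help.

**Proof.** Take $i=l$ in (9) and use (8). Every stored vector satisfies

$$x(w)\ge R\,(0.99-1/3)/1.01\ge0.65R,$$

and convex combinations inherit this bound. By (3), $R^2\ge10^{-6}S/T$. Hence $\|w\|^2\ge4\cdot10^{-7}S/T$, which proves both claims for $\lambda=1$ and $G=2$.

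In general, put $s=G/(2\lambda)$, and replace $\mathcal W$, $w_0$ and $f_i(w)$ by $s\mathcal W$, $sw_0$ and $\lambda s^2f_i(w/s)$. This rescaling maps project-and-combine strategies to project-and-combine strategies. $\square$

### B. A Matching Algorithm

The same embedding also tells us how to route a token. For a probability vector $\pi$ and a scalar or vector function $q$ on the nodes, write $\|q\|_\pi^2=\sum_i\pi_i\|q(i)\|^2$.

**Lemma 3.** *There are a positive probability vector $\pi$ and a $\pi$-reversible transition matrix $P$ such that, with $\rho_i=1/(N\pi_i)$:*

*(a) $\sum_i\pi_i\rho_i^2\le2$;*

*(b) $\|Pq\|_\pi\le e^{-1}\|q\|_\pi$ whenever $\sum_i\pi_iq(i)=0$;*

*(c) $\sum_{i,j}\pi_iP_{ij}\,d(i,j)\le4S$;*

*(d) $\sum_{i,j}\pi_i\pi_j\,d(i,j)\le6Sn$.*

A transition of $P$ may span several hops. The lemma says that a mean jump length of $O(S)$ suffices for a constant spectral gap, with importance weights of bounded second moment.

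**Proof.** Put $s_i=r_i+\sqrt S$, $Z=\frac1N\sum_i1/s_i$ and $\pi_i=1/(NZs_i)$. By (3), the mean of the $s_i$ is at most $2\sqrt S$. Jensen's inequality and $s_i\ge\sqrt S$ give $1/(2\sqrt S)\le Z\le1/\sqrt S$. Thus $\sum_i\pi_i\rho_i^2=\frac ZN\sum_is_i\le2$, which is (a).

Let $\mathcal X$ be the convex cone of matrices of the form $X_{ij}=\|y_i-y_j\|^2$. Call $X\in\mathcal X$ feasible if $X_{ij}\le d(i,j)$ for all $i\ne j$. The matrix $X^*_{ij}=\|\theta_i-\theta_j\|^2$ maximizes $\sum_{i\ne j}\sqrt{X_{ij}}$ over feasible matrices.

The off-diagonal entries of $X^*$ are positive. Otherwise, moving a fraction $\delta$ toward the matrix of the unit simplex would gain at least $\sqrt\delta$ and lose only $O(\delta)$. First-order optimality therefore gives, for every feasible $X$,

$$\sum_{i\ne j}\frac{X_{ij}}{\sqrt{X^*_{ij}}}\le\sum_{i\ne j}\sqrt{X^*_{ij}}=N^2\sqrt S.$$

Since $\sqrt{X^*_{ij}}\le r_i+r_j\le s_is_j/\sqrt S$, we obtain $\sum_{i,j}\pi_i\pi_jX_{ij}\le Z^{-2}\le4S$.

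The point $X=0$ satisfies the distance constraints strictly. By Lagrange duality, there are multipliers $Q_{ij}\ge0$, $i\ne j$, which we may take to be symmetric, such that

$$\sum_{i\ne j}\pi_i\pi_jX_{ij}+\sum_{i\ne j}Q_{ij}\big(d(i,j)-X_{ij}\big)\le4S\qquad\text{for all }X\in\mathcal X.$$

Taking $X=0$, and separately letting the scale of $X$ tend to infinity, yields

$$\sum_{i\ne j}Q_{ij}d(i,j)\le4S,\qquad\sum_{i\ne j}\pi_i\pi_j(y_i-y_j)^2\le\sum_{i\ne j}Q_{ij}(y_i-y_j)^2\quad(y\in\mathbb R^N). \tag{12}$$

Consider the continuous-time chain that jumps from $i$ to $j$ at rate $Q_{ij}/\pi_i$, and let $P$ be its transition matrix at time one. The chain is $\pi$-reversible. The second inequality in (12) says that its spectral gap is at least one, which gives (b). In stationarity, the expected total length of its jumps in unit time is $\sum Q_{ij}d(i,j)$. The triangle inequality then gives (c).

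Finally, the Cauchy–Schwarz inequality, reversibility and (b) give

$$\sum_{i,j}\big|\pi_i(P^n)_{ij}-\pi_i\pi_j\big|\le\big(\operatorname{tr}P^{2n}-1\big)^{1/2}\le\sqrt N\,e^{-n}\le1/N.$$

By (c), the mean displacement after $n$ stationary transitions is at most $4Sn$. The sum in (d) is therefore at most $4Sn+D/N\le6Sn$, where we used $2Sn\ge1$. $\square$

The following strategy carries two vectors along a route drawn from this chain.

---

**Algorithm 1: Weighted Token**

*Planning, using only the graph and $T$:*

1. Set $K=\lfloor T/(64S)\rfloor$. Split $1,\dots,K$ into consecutive blocks of length $n$, the last possibly shorter.
2. Draw stops $i_1,\dots,i_K$. The blocks are independent, and each is a $P$-chain started from $\pi$.
3. Repeat step 2 until $L=K+\sum_{k<K}d(i_k,i_{k+1})$ is at most $T/2$.

*Execution:*

4. Set $w_1=\bar w=w_0$. For $k=1,\dots,K$, node $i_k$ does the following.
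   - Update $\bar w\leftarrow\frac{k-1}{k+1}\bar w+\frac2{k+1}w_k$.
   - Query its oracle at $w_k$ to obtain $\hat g_k$.
   - Set $w_{k+1}=\Pi_{\mathcal W}(w_k-\mu_k\rho_{i_k}\hat g_k)$, where $\mu_k=\frac2{\lambda(k+1)}$.
   - If $k<K$, send $(w_{k+1},\bar w)$ to $i_{k+1}$ along a shortest path.
5. Broadcast $\bar w$. Every node outputs it.

---

This is a project-and-combine strategy. Even if each oracle call occupies a full round, it finishes within $T/2+D$ rounds. Before the broadcast, the whole network makes at most one oracle call or sends one message per round.

For the analysis, rescale so that $\lambda=G=1$. We first study the *unconditioned process*, in which step 3 is omitted. Let $\mathcal F_k$ be generated by $i_1,\hat g_1,\dots,i_k,\hat g_k$. For an index $k$ whose block starts at $k_0$, write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{k_0-1}]$. Under this conditioning, $w_{k_0}$ is fixed and every stop in the block has law $\pi$.

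**Lemma 4.** *Let $y_1,\dots,y_N\in\mathbb R^m$ be $\mathcal F_{k_0-1}$-measurable vectors of norm at most one, and put $\bar y=\frac1N\sum_iy_i$. For every 1-Lipschitz map $\Psi:\mathcal W\to\mathbb R^m$, the unconditioned process satisfies*

$$\big|\mathbb E_0\,(\rho_{i_k}y_{i_k}-\bar y)^T\Psi(w_k)\big|\le3\mu_k.$$

The lemma controls the dependence between the current stop and the current iterate without a mixing-time factor.

**Proof.** The function $q(i)=\rho_iy_i-\bar y$ has $\pi$-mean zero, and $\|q\|_\pi^2\le2$ by Lemma 3(a). Write

$$\Psi(w_k)=\Psi(w_{k_0})+\sum_{s=k_0}^{k-1}\delta_s,\qquad\delta_s=\Psi(w_{s+1})-\Psi(w_s).$$

The first term contributes zero. Each $\delta_s$ is $\mathcal F_s$-measurable, and $\|\delta_s\|\le\mu_s\rho_{i_s}\|\hat g_s\|$, so $\mathbb E_0\|\delta_s\|^2\le2\mu_s^2$. The Markov property, the Cauchy–Schwarz inequality and Lemma 3(b) give

$$\big|\mathbb E_0\,q(i_k)^T\delta_s\big|=\big|\mathbb E_0\,(P^{k-s}q)(i_s)^T\delta_s\big|\le2e^{-(k-s)}\mu_s.$$

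Since $\mu_s\le(1+(k-s)/2)\mu_k$, the sum over $s$ is at most $2\mu_k\sum_{z\ge1}e^{-z}(1+z/2)\le3\mu_k$. $\square$

**Theorem 2.** *Let $T\ge2D$. On every instance, in every dimension, Algorithm 1 finishes within $T$ rounds and its output satisfies*

$$\mathbb E\|\bar w-w^*\|^2\le15000\,\frac{G^2S}{\lambda^2T}.$$

*If in addition $T\ge64Sn^3$, then*

$$\mathbb E f(\bar w)-f(w^*)\le6000\,\frac{NG^2S}{\lambda T}.$$

In these ranges of $T$, the bounds match Theorem 1 up to absolute constants. Within the project-and-combine family, a single token is therefore as good in the worst case, up to constants, as all $N$ nodes working with unlimited bandwidth.

**Proof.** The running time was noted above. Take $\lambda=G=1$. If $K=0$, then $T<64S$, so the first claim follows from (2) and the second is vacuous. Assume $K\ge1$ and consider the unconditioned process.

Put $\xi_k=\|w_k-w^*\|^2$ and $z_k=\mathbb E_0w_k\in\mathcal W$. Nonexpansiveness of the projection, (1) and Lemma 3(a) give

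$$\mathbb E_0\xi_{k+1}\le\mathbb E_0\xi_k-2\mu_k\,\mathbb E_0\,\rho_{i_k}\Big(f_{i_k}(w_k)-f_{i_k}(w^*)+\frac{\xi_k}2\Big)+2\mu_k^2. \tag{13}$$

We treat the three terms in the parentheses separately. First, $\mathbb E_0\,\rho_{i_k}f_{i_k}(w^*)=F(w^*)$. Second, apply convexity at $z_k$, and then Lemma 4 with $y_i=g_i(z_k)$ and $\Psi(w)=w$:

$$\begin{aligned}\mathbb E_0\,\rho_{i_k}f_{i_k}(w_k)&\ge F(z_k)+\mathbb E_0\,\rho_{i_k}y_{i_k}^T(w_k-z_k)\\&=F(z_k)+\mathbb E_0\,(\rho_{i_k}y_{i_k}-\bar y)^Tw_k\ \ge\ F(z_k)-3\mu_k.\end{aligned}$$

Third, $\Psi(w)=\frac12\|w-w^*\|^2$ is 1-Lipschitz on $\mathcal W$ by (2). Lemma 4 with the scalars $y_i=1$ gives $\mathbb E_0\,\rho_{i_k}\xi_k/2\ge\mathbb E_0\xi_k/2-3\mu_k$.

Substituting in (13) and taking expectations,

$$\mathbb E\xi_{k+1}\le(1-\mu_k)\mathbb E\xi_k-2\mu_k\mathbb E[F(z_k)-F(w^*)]+14\mu_k^2.$$

As in [19], multiply by $k(k+1)/4$ and sum. For $1\le m\le K$ this gives

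$$\frac{m(m+1)}4\,\mathbb E\xi_{m+1}+\sum_{k=1}^mk\,\mathbb E[F(z_k)-F(w^*)]\le14m. \tag{14}$$

Both terms on the left are nonnegative. Together with $\xi_1\le1$, this shows that $\mathbb E\xi_k\le56/k$ for all $k\le K$.

The output is $\bar w=\frac2{K(K+1)}\sum_{k\le K}kw_k$. Define $\bar z$ from the $z_k$ with the same weights. By convexity and (14),

$$\mathbb E\|\bar w-w^*\|^2\le\frac{112}{K+1},\qquad\mathbb EF(\bar z)-F(w^*)\le\frac{28}{K+1}. \tag{15}$$

We next compare $\bar w$ with $\bar z$. Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Since $z_k$ is a conditional mean,

$$k\|w_k-z_k\|_{L^2}\le k\|w_k-w_{k_0}\|_{L^2}\le6n.$$

In the first block, the last inequality follows from $k\le n$ and (2). In later blocks we have $k\le2k_0$, so the middle expression is at most $\sqrt2\,k\sum_{s=k_0}^{k-1}\mu_s\le4\sqrt2\,n$.

The sums of $k(w_k-z_k)$ over successive blocks are martingale differences. The sum over a block of length $n'\le n$ has squared $L^2$ norm at most $36n^2n'^2\le36n^3n'$. By orthogonality,

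$$\mathbb E\|\bar w-\bar z\|\le\frac{2\sqrt{36n^3K}}{K(K+1)}=\frac{12}{K+1}\sqrt{\frac{n^3}K}.$$

If $T\ge64Sn^3$, then $K\ge n^3$. Since $F$ is 1-Lipschitz, (15) gives

$$\mathbb EF(\bar w)-F(w^*)\le\frac{40}{K+1}. \tag{16}$$

It remains to restore step 3. There are at most $K/n$ transitions between blocks. Lemma 3(c), (d) and $S\ge1/4$ give

$$\mathbb EL\le K+4SK+6SK\le16SK\le T/4.$$

Thus the event $L\le T/2$ has probability at least $1/2$. Conditioning on it at most doubles the expectation of a nonnegative error. The theorem follows from (15), (16) and $K+1\ge T/(64S)$. $\square$

## IV. Extension to Gradient Sharing

Some diffusion strategies also exchange gradients, or project only after combining:

$$w_{t+1,i}=\Pi_{\mathcal W}\Big(\sum_jH_{ji}\,(w_{t,j}-\mu_t\hat g_{t,j})\Big). \tag{17}$$

Say that a strategy has *sharing radius* $h$ if an adaptation at node $l$ may use, without delay, the oracles of all nodes within $h$ hops of $l$. Update (17) has radius one.

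**Theorem 3.** *Theorem 1 holds, with the same instance and constants, for all strategies with sharing radius $h\le S/20000$.*

Some restriction on $h$ is necessary. If $h\ge D$, one step along the mean gradient solves (7) exactly. On graphs with $S=\Theta(D)$, the range of $h$ is therefore sharp up to a constant.

**Proof.** Only (11) needs to be checked again. Suppose that $\|\theta_i-\theta_l\|\le r_l/12$ and $d(j,l)\le h$. Then $r_j\ge r_l-\sqrt h$ and $\|\theta_i-\theta_j\|\le r_l/12+\sqrt h$. By (5),

$$u_i^Ta_j\ge\varepsilon\Big(\frac{\bar r}8+\frac{r_j}8-\frac32\|\theta_i-\theta_j\|\Big)\ge\frac\varepsilon8\big(\bar r-13\sqrt h\big).$$

By (3), $h\le\bar r^2/5000$, so the right side is at least $1.01R$. Thus every permitted gradient step still leaves $u_i^T\psi\ge u_i^Tw$ in Case 1. The rest of the proofs of Lemma 2 and Theorem 1 is unchanged. $\square$

## V. Examples

We first relate $S$ to more familiar parameters.

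**Proposition 1.** *Let $A=\big(N^{-2}\sum_{i,j}\sqrt{d(i,j)}\big)^2$.*

*(a) $A/(24n)\le S\le A$. Moreover, $S=A$ for trees, circles and their Cartesian products.*

*(b) If $H$ is doubly stochastic, is supported on the edges and the diagonal, and has second singular value $\sigma<1$, then $S\le1/(1-\sigma)$.*

**Proof.** (a) The upper bound follows from Definition 2. By the Cauchy–Schwarz inequality and Lemma 3(a), (d),

$$A=\Big(\sum_{i,j}\pi_i\pi_j\rho_i\rho_j\sqrt{d(i,j)}\Big)^2\le4\cdot6Sn.$$

We have $S=A$ whenever $\sqrt d$ embeds isometrically in a Hilbert space. For a tree, map each node to the indicator of the edges on its path to a root. For a circle of circumference $N$, map each node to $1/\sqrt2$ times the indicator of the half-circle centered there. For a product, concatenate the embeddings.

(b) Let $V$ be the mean squared distance of the $\theta_i$ from their centroid. Jensen's inequality gives $S\le2V$. Also,

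$$1\ge\frac1N\sum_{i,j}H_{ij}\|\theta_i-\theta_j\|^2\ge2(1-\sigma)V.\qquad\square$$

As $N\to\infty$, part (a) gives $S\to2$ for the star and $S\sim2N/9$ for the circle. Both networks are simulated in [1]. Table I compares the guarantee of [1] with the optimum of the family.

**Table I.** Orders of growth in $N$. Here $\sigma$ refers to Metropolis weights, with each node counted in its own neighborhood. The last two columns give the excess cost in units of $G^2/(\lambda T)$, for $T\ge\max\{2D,64Sn^3\}$.

| Network | $1/(1-\sigma)$ | $S$ | Bound of [1] | Optimum of the family |
|---|---|---|---|---|
| Star | $N$ | $1$ | $N^{5/2}$ | $N$ |
| Circle | $N^2$ | $N$ | $N^{7/2}$ | $N^2$ |
| Square grid | $N$ | $\sqrt N$ | $N^{5/2}$ | $N^{3/2}$ |
| Hypercube | $\log N$ | $\log N$ | $N^{3/2}\log N$ | $N\log N$ |
| Bounded-degree expander | $1$ | $1$ | $N^{3/2}$ | $N$ |

Bounded-degree expanders have $A=\Theta(\log N)$, so the logarithm in Proposition 1(a) cannot be removed.

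Neither the diameter nor the mean distance can replace $S$. Attach a path of $m^2$ nodes to the hub of a star with $m^3$ leaves. The diameter is $\Theta(N^{2/3})$ and the mean distance is $\Theta(N^{1/3})$. However, only an $O(1/m)$ fraction of the pairs involve the path, and these pairs have $\sqrt d=O(m)$. Hence $S=\Theta(1)$.

## VI. Conclusion

The square-root spread determines, up to absolute constants, the best worst-case performance of project-and-combine strategies on every connected undirected graph. The optimal MSD is $\Theta(G^2S/(\lambda^2T))$ for $T\ge2D$. The optimal excess cost is $\Theta(NG^2S/(\lambda T))$ when also $T\ge64Sn^3$. We do not know whether this last condition is needed.

The network factor of [1] can thus be reduced to $O(S)$ within the same family, and no further. Our hard instance depends on $T$ and has dimension $N+1$, so the result concerns guarantees that are uniform over instances. Improving such guarantees by more than a constant requires an operation outside the family, such as the exchange of dual variables in [12], [13].
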